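# A Short Proof of Exact Local-Smooth Principal Component Separation under a Corrected Incoherence Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The RCCTV-RPCA model of Hu et al. (2026) separates low-rank, locally smooth data from sparse corruption. Its exact recovery theorem is false as printed, because the incoherence assumption places no restriction on the basis matrix. We give a rank-one counterexample and repair the statement by inserting the basis matrix into one inequality of that assumption. We then prove the repaired theorem with the original regularization parameter, rank bound, corruption level and failure probability. The support of the corruption is uniformly random, and its values may be chosen after the support is drawn. The proof constructs no dual certificate. It rests on two short lemmas, one obtained from the contraction principle and the other by counting points in intervals.

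## Introduction

Robust principal component analysis (RPCA) recovers an incoherent low-rank matrix $X_0$ from $Y=X_0+S_0$, where $S_0$ has a sparse random support, by minimizing $\|X\|_*+\lambda\|Y-X\|_1$ (Candès et al. 2011). For image data, correlated total variation (CTV) places the nuclear norm on the gradient maps of $X$ (Peng et al. 2022). Representative coefficient CTV (RCCTV) places it on the gradient maps of the smaller factor $U$ in $X=UV^\top$ (Hu et al. 2026).

The published guarantees for these models construct a dual certificate, as summarized in Table 1. Hu et al. defer their proof to a supplement, which we have not seen, and report that it follows Peng et al. (2025).

| Work | Regularizer | Main steps |
|---|---|---|
| Candès et al. (2011) | Nuclear norm | Elimination, derandomization of signs, certificate from golfing and a Neumann series |
| Peng et al. (2022) | CTV | Elimination, certificate from modified golfing |
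| Peng et al. (2025) | Modified nuclear norm | Random signs, elimination, certificate |
| This paper | RCCTV | One inequality, proved by contraction and level sets |

*Table 1: Proofs of exact recovery.*

A certificate is harder to build for gradient maps than for RPCA, because difference operators are badly conditioned. We instead ask directly: *how much of the $\ell_1$ mass of a perturbation can lie on the corrupted entries?*

The closest earlier estimate we know is due to Gong, Lai, and Ma (2026). They bound this mass by generic chaining, for perturbations in the tangent space. Their corruption rate is at most of order $1/\log n$, and their rank is at most of order $\sqrt{n/\mu}/\log n$. We need all perturbations, a constant rate, and gradient maps.

Our tools are classical. Reducing recovery to a mass inequality is the null space method of compressed sensing (Cohen, Dahmen, and DeVore 2009). Removing absolute values by symmetrization and contraction appears in Talagrand (1990), and the same steps are used for low-rank estimation by Davenport et al. (2014) and Elsener and van de Geer (2018). Level sets are standard for total variation with an $\ell_1$ loss (Chan and Esedoğlu 2005). Padilla et al. (2018) reduce total variation on a graph to a path.

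The contributions are as follows.

- **Correction.** The theorem of Hu et al. fails as printed, whatever its constants (Proposition 1).
- **Recovery guarantee.** Once the joint incoherence inequality includes the basis matrix, the conclusion holds with all the stated rates (Theorem 1).
- **Short proof.** The argument uses no golfing, Neumann series, elimination or derandomization, and it never inverts a difference operator. It quotes three general probability inequalities and no recovery theorem.

**Notations.** The data consist of $B$ images of size $M\times N$, stored as the columns of an $n\times B$ matrix, where $n=n_1=MN$. The norms $\|\cdot\|$ and $\|\cdot\|_*$ are spectral and nuclear, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $|G|$ for the entrywise absolute value, $\circ$ for the entrywise product, and $H_\Omega$ for $H$ with its entries outside $\Omega$ set to zero. The letter $C$ denotes absolute constants, and logarithms are natural. Put
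$$\gamma=\min(1,n/B),\qquad\text{so that}\qquad \gamma\le1,\quad \gamma B\le n.$$

The horizontal and vertical differences $\nabla_1,\nabla_2$ are $n\times n$ matrices, with periodic, replicated or zero-padded boundary. In each case $\|\nabla_iH\|_1\le2\|H\|_1$, and every pair of adjacent pixels has its own row in $\nabla_1$ or $\nabla_2$.

## Exact Recovery for the RCCTV Regularizer

### RCCTV-RPCA Model

For a prescribed $R\le\min(n,B)$ and $\lambda=1/\sqrt{n_1}$, the model is
$$\min_{U,V,S}\ \sum_{i=1}^2\|\nabla_iU\|_*+2\lambda\|S\|_1\quad\text{s.t.}\quad Y=UV^\top+S,\quad V^\top V=I,\tag{1}$$
where $U\in\mathbb R^{n\times R}$ and $V\in\mathbb R^{B\times R}$. Since $\|\nabla_iU\|_*=\|\nabla_iUV^\top\|_*$, model (1) minimizes
$$F(X)=\sum_{i=1}^2\|\nabla_iX\|_*+2\lambda\|Y-X\|_1\tag{2}$$
over matrices $X$ of rank at most $R$.

### Theoretical Guarantee

Let $X_0=U_0V_0^\top$ with $V_0^\top V_0=I$. Let $\nabla_iU_0=L_i\Sigma_iQ_i^\top$ be a compact singular value decomposition, of rank $r_i\le\operatorname{rank}(X_0)$. Hu et al. make the following assumption, with $n_2=R$.

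**Assumption 1 (Printed Incoherence).** For $i=1,2$,
$$\max_k\|L_i^\top e_k\|^2\le\frac{\mu r_i}{n_1},\qquad \max_k\|Q_i^\top e_k\|^2\le\frac{\mu r_i}{n_2},\qquad \|L_iQ_i^\top\|_\infty\le\sqrt{\frac{\mu r_i}{n_1n_2}}.$$

Their theorem asserts that (1) recovers $(X_0,S_0)$ with probability at least $1-cn_1^{-10}$ when the support of $S_0$ is a uniformly random set of size $m$ and
$$\operatorname{rank}(X_0)\le\frac{\rho_rn_2}{\mu\log^2n_1},\qquad m\le\rho_sn_1n_2.\tag{3}$$

**Proposition 1.** *Let $M=N\ge2$ and $R\le\min(n,B)$. There is a rank-one $X_0=U_0V_0^\top$ satisfying Assumption 1 with $\mu=2$ such that $(X_0,S_0)$ is not optimal for (1), whatever $S_0$ is.*

*Proof.* Let $x\in\{\pm1\}^n$ be the checkerboard image, and let $v=R^{-1/2}(1,\dots,1)^\top$. Put $U_0=xv^\top$, and choose $V_0$ with orthonormal columns and $V_0v=e_1$. Then $X_0=xe_1^\top$.

The entries of $\nabla_ix$ have modulus at most $2$, and at least $M(M-1)\ge n/2$ of them have modulus $2$. Hence $\|\nabla_ix\|^2\ge2n$, and Assumption 1 holds with $L_i=\nabla_ix/\|\nabla_ix\|$, $Q_i=v$ and $\mu=2$. However,
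$$F(0)\le2\sqrt n+2\lambda\|S_0\|_1<2\sqrt{2n}+2\lambda\|S_0\|_1\le F(X_0).\qquad\square$$

For $R=B=n$ large, this example satisfies the rank bound in (3) for any given $\rho_r>0$. The printed theorem is therefore false. Requiring $R=\operatorname{rank}(X_0)$ would not help: since $\mu\ge1$, the rank bound could then never hold for large $n$.

The corruption is sparse in the coordinates of $X_0$, so incoherence has to be measured in those coordinates. We insert $V_0$ into the third inequality, after which the second is not needed.

**Assumption 2 (Corrected Incoherence).** For $i=1,2$,
$$\max_k\|L_i^\top e_k\|^2\le\frac{\mu r_i}{n_1},\qquad \|L_iQ_i^\top V_0^\top\|_\infty\le\sqrt{\frac{\mu r_i}{n_1n_2}}.$$

**Theorem 1.** *For every $\rho_r>0$ there are $\rho_s,c>0$, depending only on $\rho_r$, with the following property. Let $X_0$ satisfy Assumption 2 with some $n_2\le n_1$. Let $\Omega$ be a uniformly random set of $m$ entries of an $n_1\times B$ matrix, and suppose that*
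$$\operatorname{rank}(X_0)\le\frac{\rho_rn_2}{\mu\log^2n_1},\qquad m\le\rho_sn_1\min(n_1,B).$$
*Then, with probability at least $1-cn_1^{-10}$, the following holds simultaneously for all $S_0$ supported in $\Omega$: the matrix $X_0$ is the unique minimizer of $F$ on $\mathbb R^{n_1\times B}$. In particular, every solution of (1) has $(UV^\top,S)=(X_0,S_0)$.*

Taking $n_2=R$ covers the whole range (3). When $V_0=I$, Assumption 1 implies Assumption 2, so in that case the printed statement holds unchanged. If one reads the printed hypothesis as the usual incoherence of $\nabla_iX_0$, with $n_2=B\le n_1$, Theorem 1 covers that reading too. We do not optimize the constants.

## Proof of the Recovery Guarantee

We use three standard facts.

**(a) Contraction** (Ledoux and Talagrand 1991, Theorem 4.12, applied to the absolute value). For independent uniform signs $\epsilon_j$, a bounded set $T\subset\mathbb R^d$ and $k\ge1$,
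$$\Big\|\sup_{x\in T}\Big|\sum_j\epsilon_j|x_j|\Big|\Big\|_{L^k}\le2\,\Big\|\sup_{x\in T}\Big|\sum_j\epsilon_jx_j\Big|\Big\|_{L^k}.$$

**(b) Expected spectral norm** (Latała 2005, Theorem 2). If $Z$ has independent centered entries, then
$$\mathbb E\|Z\|\le C\Big[\max_t\Big(\sum_q\mathbb EZ_{tq}^2\Big)^{1/2}+\max_q\Big(\sum_t\mathbb EZ_{tq}^2\Big)^{1/2}+\Big(\sum_{t,q}\mathbb EZ_{tq}^4\Big)^{1/4}\Big].$$

**(c) Concentration** (Boucheron, Lugosi, and Massart 2013, Theorem 6.10). If $Z$ has independent entries in $[-1,1]$, then $\mathbb P(\|Z\|>\mathbb E\|Z\|+u)\le e^{-u^2/8}$ for $u>0$.

### Mass on a Random Mask

We identify an orthogonal projector $\mathcal P$ on $\mathbb R^{n\times B}$ with its matrix $(\mathcal P_{\alpha\beta})$, indexed by pairs of entries. Define
$$\Phi_{\mathcal P}(G)=\|G\|_1+\sqrt n\,\|G-\mathcal PG\|_*.$$

**Lemma 1.** *Let $n\ge3$, $s\ge1$ and $\theta>0$, and let $\mathcal P$ be an orthogonal projector with diagonal entries at most $\theta$. Let $\xi\in\{0,1\}^{n\times B}$ have independent entries with means at most $\gamma e^{-4s}$. With probability at least $1-n^{-12}$, every $G$ satisfies*
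$$\langle\xi,|G|\rangle\le C_0\Big(e^{-s}+\frac{\theta\log n}{s}+\sqrt{\frac{\log n}{n}}\Big)\Phi_{\mathcal P}(G),$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $k=\log n$, $p=e^{-4s}$ and $\kappa=\sup_G\langle\xi,|G|\rangle$. All suprema are over $\Phi_{\mathcal P}(G)\le1$. Let $Z=\epsilon\circ\xi$, where $\epsilon$ is a matrix of independent uniform signs.

We have $\langle\mathbb E\xi,|G|\rangle\le p$. For an independent copy $\xi'$, the matrix $\xi-\xi'$ has the same law as $\epsilon\circ(\xi-\xi')$. Jensen's inequality, followed by (a) conditionally on $\xi$, therefore gives
$$\|\kappa\|_{L^k}\le p+2\Big\|\sup_G|\langle Z,|G|\rangle|\Big\|_{L^k}\le p+4\Big\|\sup_G|\langle Z,G\rangle|\Big\|_{L^k}.$$
Since $\langle Z,G\rangle=\langle\mathcal PZ,G\rangle+\langle Z,G-\mathcal PG\rangle$, norm duality gives
$$\sup_G|\langle Z,G\rangle|\le\|Z\|/\sqrt n+\|\mathcal PZ\|_\infty.\tag{4}$$

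*First term.* The three sums in (b) are at most $pn$, $pn$ and $pn^2$, so $\mathbb E\|Z\|\le Ce^{-s}\sqrt n$. By (c), the first term of (4) has $L^k$ norm at most $C(e^{-s}+\sqrt{k/n})$.

*Second term.* Put $W=(s/\theta)\mathcal PZ$ and $a=e^{-3s}/\theta$. Because $\mathcal P$ is an orthogonal projector, $|\mathcal P_{\alpha\beta}|\le\theta$ and $\sum_\beta\mathcal P_{\alpha\beta}^2\le\theta$. Also $\cosh(sx)-1\le x^2e^s$ for $|x|\le1$. Hence
$$\mathbb E\cosh W_\alpha=\prod_\beta\Big[1+(\mathbb E\xi_\beta)\big(\cosh(s\mathcal P_{\alpha\beta}/\theta)-1\big)\Big]\le e^{\gamma a}.$$
Summing $\cosh W_\alpha-1$ over the entries, and using $e^{\gamma a}-1\le\gamma(e^a-1)$, we get
$$\mathbb E\cosh\|W\|_\infty\le1+nB\gamma(e^a-1)\le n^2e^a.$$
By Markov's inequality, $\|W\|_\infty$ exceeds $a+\log(2n^2)+u$ with probability at most $e^{-u}$. So the second term of (4) has $L^k$ norm at most $(\theta/s)(a+Ck)\le e^{-s}+C\theta k/s$.

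Altogether, $\|\kappa\|_{L^k}\le C(e^{-s}+\theta k/s+\sqrt{k/n})$. Finally, $\mathbb P(\kappa>e^{12}\|\kappa\|_{L^k})\le e^{-12k}=n^{-12}$. $\square$

### From Pixels to Differences

The regularizer controls the differences of a perturbation, while the corruption acts on its pixels. The next lemma connects the two.

Throughout, $\ell$ ranges over $1,2,4,8,\dots$. Given $A\subset\{1,\dots,n\}$ and $1\le t<n$, call $(t,\ell)$ *crowded* if the window $(t-\ell,t+\ell]$ contains more than $\ell/16$ points of $A$.

**Lemma 2.** *Let $n\ge2$. If no pair with $\ell>\log n$ is crowded, then every $h\in\mathbb R^n$ satisfies*
$$\sum_{t\in A}|h_t|\le\frac18\|h\|_1+\sum_{(t,\ell)\text{ crowded}}\ell\,|h_{t+1}-h_t|.$$

*Proof.* First let $h$ be the indicator of an interval $J$, and choose $\ell$ with $\ell/2<|J|\le\ell$. Choose $t$ with exactly one of $t,t+1$ in $J$, or take $t=1$ if $|J|=n$. Then $J\subset(t-\ell,t+\ell]$.

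If $(t,\ell)$ is not crowded, then $|A\cap J|\le\ell/16\le|J|/8$. If it is crowded, then $|J|\le\ell\le\log n<n$, and so $|A\cap J|\le\ell=\ell|h_{t+1}-h_t|$.

Both sides add over the maximal intervals of a set, so the inequality holds for every indicator. Apply it to $\{t:|h_t|>u\}$, integrate over $u>0$, and use $\big||h_{t+1}|-|h_t|\big|\le|h_{t+1}-h_t|$. $\square$

### Mass on the Corrupted Entries

**Proposition 2.** *For every $\rho_r>0$ there are $\rho_s>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\mathcal P_1,\mathcal P_2$ be fixed orthogonal projectors with diagonal entries at most $\theta=2\rho_r/\log^2n$. Let $\Omega$ be a uniformly random set of $m\le\rho_sn\min(n,B)$ entries. With probability at least $1-6n^{-10}$, every $H$ satisfies*
$$\|H_\Omega\|_1\le\frac18\|H\|_1+\frac1{64}\sum_{i=1}^2\Phi_{\mathcal P_i}(\nabla_iH).\tag{5}$$

*Proof.* Let $\sigma\ge3$ be a constant to be chosen. Define $\rho$ by $4\rho^{1/16}=e^{-4\sigma}$, and set $\rho_s=\rho/2$.

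*Independent sampling.* Suppose instead that each entry belongs to $\Omega$ independently with probability $\gamma\rho$. Then $|\Omega|$ has mean $\nu\ge2m$, and Chebyshev's inequality gives $\mathbb P(|\Omega|<m)\le\nu/(\nu/2+1)^2\le1/2$. Given its size, $\Omega$ is uniform, and failure of (5) persists when $\Omega$ grows. It therefore suffices to bound the failure probability by $3n^{-10}$ in this model.

*Crowded windows are rare.* Number the pixels along a path that traverses the image row by row in alternating directions. Each step $t\to t+1$ then has its own row in $\nabla_1$ or $\nabla_2$. In each column, define crowded pairs using the corrupted pixels of that column.

A window has at most $4^\ell$ subsets. A subset with more than $\ell/16$ points is entirely corrupted with probability at most $\gamma\rho^{\ell/16}$. Thus, in each column,
$$\mathbb P\big((t,\ell)\text{ is crowded}\big)\le\gamma e^{-4\sigma\ell}.\tag{6}$$
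The probability that some column has a crowded pair with $\ell>\log n$ is at most $nB\gamma\sum_{\ell>\log n}e^{-12\ell}\le2n^{-10}$. Outside this event, Lemma 2 applies to every column.

*Summing over scales.* Fix $\ell\le\log n$, a residue $j$ modulo $2\ell$, and $i\in\{1,2\}$. Define a mask $\xi^{i,\ell,j}$ as follows. If $t\equiv j$ and the step $t\to t+1$ has its row in $\nabla_i$, put a $1$ in that row in each column where $(t,\ell)$ is crowded. Set all other entries to $0$. Lemma 2 then gives
$$\|H_\Omega\|_1\le\frac18\|H\|_1+\sum_{i,\ell,j}\ell\,\big\langle\xi^{i,\ell,j},|\nabla_iH|\big\rangle.$$

The windows belonging to one mask are disjoint, so its entries are independent. By (6), Lemma 1 applies to it with $s=\sigma\ell$ and $\mathcal P=\mathcal P_i$. There are at most $8\log n$ masks, so all these bounds hold except with probability $8n^{-12}\log n\le n^{-10}$.

There are $2\ell$ residues at scale $\ell$. The coefficient of each $\Phi_{\mathcal P_i}(\nabla_iH)$ is therefore at most
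$$2C_0\sum_{\ell\le\log n}\ell^2\Big(e^{-\sigma\ell}+\frac{\theta\log n}{\sigma\ell}+\sqrt{\frac{\log n}{n}}\Big)\le2C_0\Big(\sum_{\ell}\ell^2e^{-\sigma\ell}+\frac{4\rho_r}{\sigma}+\frac{2\log^{5/2}n}{\sqrt n}\Big).$$
Here we used that $\ell$ runs over powers of two, so $\sum_{\ell\le\log n}\ell\le2\log n$ and $\sum_{\ell\le\log n}\ell^2\le2\log^2n$. Choosing $\sigma$ and $n_0$ large makes the coefficient at most $1/64$. $\square$

### Proof of Theorem 1

Put $\tau=\rho_r/\log^2n$, and take $\rho_s,n_0$ from Proposition 2. Enlarge $n_0$ so that $\tau\le1/16$ for $n\ge n_0$. With $c=\max(6,n_0^{10})$, there is nothing to prove when $n<n_0$.

Put $K_i=V_0Q_i$ and $E_i=L_iK_i^\top$, so that $\nabla_iX_0=L_i\Sigma_iK_i^\top$ is a compact singular value decomposition. Assumption 2 and the rank bound give
$$\|L_i^\top e_t\|^2\le\tau,\qquad\|E_i\|_\infty\le\sqrt{\tau/n},\qquad\|K_i^\top e_q\|^2=\|E_ie_q\|^2\le\tau.$$
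The orthogonal projector
$$\mathcal P_iG=G-(I-L_iL_i^\top)\,G\,(I-K_iK_i^\top)$$
has diagonal entries $1-(1-\|L_i^\top e_t\|^2)(1-\|K_i^\top e_q\|^2)\le2\tau$. Hence (5) holds with probability at least $1-6n^{-10}$. We work on this event.

For any $G$, and for any $H$ and any $S_0$ supported in $\Omega$,
$$\|\nabla_iX_0+G\|_*\ge\|\nabla_iX_0\|_*+\langle E_i,G\rangle+\|G-\mathcal P_iG\|_*,$$
$$\|S_0-H\|_1\ge\|S_0\|_1+\|H\|_1-2\|H_\Omega\|_1.$$
For the first inequality, pair $\nabla_iX_0+G$ with the sum of $E_i$ and the polar factor of $G-\mathcal P_iG$. This sum has spectral norm at most $1$. The second is the triangle inequality on $\Omega$.

Write $\Delta=\sqrt n\sum_i\|\nabla_iH-\mathcal P_i\nabla_iH\|_*$. Since $\sqrt n\,|\langle E_i,\nabla_iH\rangle|\le2\sqrt\tau\,\|H\|_1\le\frac12\|H\|_1$, the two inequalities give
$$\sqrt n\,\big(F(X_0+H)-F(X_0)\big)\ge\|H\|_1+\Delta-4\|H_\Omega\|_1.$$
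Because $\sum_i\Phi_{\mathcal P_i}(\nabla_iH)\le4\|H\|_1+\Delta$, inequality (5) gives $4\|H_\Omega\|_1\le\frac34\|H\|_1+\frac1{16}\Delta$. Therefore
$$F(X_0+H)-F(X_0)\ge\frac{\|H\|_1}{4\sqrt n}\qquad\text{for all }H.$$
So $X_0$ is the unique minimizer of $F$. It is feasible for (1), which proves the last assertion. $\square$

**Remark (ordinary RPCA).** Without difference operators, Lemma 1 alone suffices. Let $n_2=B\le n$, and let the singular vectors of $X_0$ itself satisfy Assumption 1, with $\mu\operatorname{rank}(X_0)\le\rho_rn_2/\log n$. Let $\Omega$ be uniform of size $m\le\rho_snn_2$, with $\rho_s$ small and $n$ large in terms of $\rho_r$. Define $\mathcal P$ as above from the singular vectors of $X_0$.

Lemma 1 with a large constant $s$, together with the same sampling comparison, gives $\|H_\Omega\|_1\le\frac14\Phi_{\mathcal P}(H)$ for all $H$, with probability at least $1-2n^{-12}$. The computation above then shows that the RPCA objective at $X_0+H$ exceeds its value at $X_0$ by at least $\Phi_{\mathcal P}(H)/(4\sqrt n)$. This proves the recovery theorem of Candès et al. (2011), with one logarithm in the rank bound in place of two.

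## Conclusion

The printed RCCTV-RPCA guarantee fails because its hypothesis ignores the basis matrix. With that matrix included in the joint incoherence condition, exact recovery holds at the claimed rates, for a uniformly random support and arbitrary corruption values. The proof reduces to inequality (5), which follows from one estimate for random masks and one count over intervals.
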